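\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\newcommand{\Null}{\mathrm{Null}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\title{Generic Bearing Persistence and Leader-Follower Maneuver Stability over Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper identifies the directed graphs on which the standard linear bearing-based formation laws can be used, in any dimension $d\ge2$.
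We prove that the generic rank of the directed bearing Laplacian is the size of a largest edge multiset that obeys a counting condition and has out-degrees at most $d$.
The formula holds for unit weights and for any other fixed positive weights.
It gives necessary and sufficient conditions, testable in polynomial time, for generic bearing persistence, bearing equivalence, and nonsingularity of the follower block.
We then consider leader-follower graphs in which every follower has a path to a leader.
For these graphs, the unweighted bearing Laplacian has its spectrum in the closed right half-plane at every configuration if and only if no one-way edge lies on a directed cycle.
The two results classify all directed graphs with at least two leaders by their ability to support translational and scaling maneuvers of generic targets under the standard laws.
\end{abstract}

\section{Introduction}

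A formation that is specified by bearings can translate and change its size without violating its constraints.
Zhao and Zelazo \cite{ZZmaneuver} used this invariance to design linear laws with which a few leaders steer the position and the scale of a whole team.
Their analysis is based on the bearing Laplacian, and it assumes that sensing between followers is mutual.
The follower block of the Laplacian is then symmetric and positive semi-definite, and bearing rigidity theory decides whether it is nonsingular \cite{ZZrigidity,ZZlocal}.
The directed case is the first open problem in the conclusions of \cite{ZZmaneuver}.

Two difficulties appear when sensing is not mutual.
The first is that the Laplacian may have null vectors that violate the bearing constraints.
A formation without such vectors is called \emph{bearing persistent} \cite{ZZdirected}, after the corresponding notion for distances \cite{Hendrickx}.
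A sufficient condition in the plane was given in \cite{ZZdirected}, where a necessary and sufficient condition was asked for.
Sun, Zhao, and Zelazo \cite{Sun} studied the stronger property of \emph{bearing equivalence}.
They obtained conditions for acyclic graphs, a necessary spanning tree condition, and a vertex addition rule, and they left the characterization for graphs with cycles open.

The second difficulty is instability.
It was conjectured in \cite{ZZdirected} that the eigenvalues of a directed bearing Laplacian always have nonnegative real parts.
Numerical counterexamples were found in \cite{Sun}, which raises the question of which graphs do have this property.
For the related bearing-only laws, convergence has been shown on leader-first-follower graphs and their extensions \cite{Trinh,Shi}, and on acyclic graphs and single cycles \cite{Karimian}.
For distance-based laws, Theran, Zelazo, Dewar, and Schulze \cite{Theran} recently formulated generic rank and spectral conditions for directed sensing and characterized them combinatorially for acyclic graphs.

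This paper addresses both difficulties with no restriction on the cycles, the degrees, or the dimension.
Firstly, we give a combinatorial formula for the generic rank of the bearing Laplacian of any directed graph (Theorem~\ref{thm_rank}).
For generic configurations, this solves the persistence problem of \cite{ZZdirected} and the equivalence problem of \cite{Sun}.
The result concerns the Laplacian as it stands, with no gains to be designed.
Secondly, we find all leader-follower graphs that satisfy the spectral conjecture at every configuration, assuming that each follower has a path to a leader.
They are the graphs in which no one-way edge lies on a directed cycle (Theorem~\ref{thm_spectrum}).
Thus, apart from cascades of mutually sensing groups, the symmetry assumption of \cite{ZZmaneuver} is necessary for stability at all targets.
Thirdly, we determine on which directed graphs each of the two basic maneuver laws of \cite{ZZmaneuver} tracks generic targets (Theorem~\ref{thm_maneuver}).

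The proofs use limits of configurations in which clusters of agents shrink at different rates.
For undirected bar frameworks, this idea appears in Tay's proof of Laman's theorem \cite{Tay} and in the limit frameworks of \cite{LNPR,KLM}.
We combine it with Whiteley's count for parallel redrawings \cite{Whiteley} and Frank's theorem on branchings \cite{Frank}.
In the limits that we construct, the bearing Laplacian is described by scalar directed Laplacians, which can be analyzed as Markov chains.

Section~\ref{sec_problem} states the problem and introduces the limits.
Sections~\ref{sec_rank} and~\ref{sec_spectrum} treat the rank and the spectrum, and Section~\ref{sec_maneuver} applies them to maneuver control.
The classical results that we use are stated as Facts~\ref{fact_markov}--\ref{fact_stab} in the appendix.

\section{The Directed Maneuver Problem\\ and Limits of Configurations}\label{sec_problem}

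Let $\G=(\V,\E)$ be a directed graph without loops on $n\ge2$ agents, and let $d\ge2$.
An edge $(i,j)$ means that agent $i$ senses agent $j$, and $\N_i\triangleq\{j:(i,j)\in\E\}$.
The edge is \emph{one-way} if $(j,i)\notin\E$.
For a set or multiset $F$ of edges, $F[U]$ consists of the members with both ends in $U\subseteq\V$.
We say that $i$ \emph{reaches} $j$ in $F$ if $F$ contains a directed path, possibly of length zero, from $i$ to $j$.
The set of edges with tails in $X\subseteq\V$ is denoted by $\E_X$.
Standard basis vectors of any size are written $e_k$.

A \emph{configuration} $p\in\R^{dn}$ consists of $n$ distinct points $p_i\in\R^d$.
Put $g_{ij}\triangleq(p_j-p_i)/\|p_j-p_i\|$ and $P_{ij}\triangleq I_d-g_{ij}g_{ij}^T$.
Fix weights $w_{ij}>0$ on the edges, and set $w_{ij}=0$ for $(i,j)\notin\E$.
The \emph{bearing Laplacian} $\B=\B(p)$ is given by
\begin{align}\label{eq_B}
(\B x)_i=\sum_{j\in\N_i}w_{ij}P_{ij}(x_i-x_j),\quad i\in\V.
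\end{align}
The matrix studied in \cite{ZZmaneuver,ZZdirected,Sun} has unit weights.
A statement holds for \emph{generic} $p$ if it holds outside the zero set of a nonzero polynomial, which may depend on $\G$, $d$, and the weights.

For $F\subseteq\E$, let $R_F$ be the matrix of the map
\begin{align*}
x\mapsto\big(P_{ij}(x_i-x_j)\big)_{(i,j)\in F}.
\end{align*}
Up to row scaling, $R_\E$ is the bearing rigidity matrix. Clearly,
\begin{align}\label{eq_chain}
\mathrm{span}\{\one_n\otimes I_d,\,p\}\subseteq\Null(R_\E)\subseteq\Null(\B),
\end{align}
and the first space has dimension $d+1$.

\begin{definition}[Persistence and Equivalence \cite{ZZdirected,Sun}]
The formation $\G(p)$ is \emph{bearing persistent} if the second inclusion in \eqref{eq_chain} is an equality. It is \emph{bearing equivalent} if both are equalities.
\end{definition}

\subsection{Bearing-Based Maneuver Laws}

In a \emph{leader-follower graph}, the agents are divided into a set $\V_\ell$ of $n_\ell$ leaders, which have no outgoing edges, and a set $\V_f$ of $n_f\ge1$ followers.
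The principal submatrix of $\B$ indexed by the followers is $\B_{ff}$.

A \emph{maneuver} of a target configuration $p^*$ is a twice differentiable trajectory $p^*(t)=\one_n\otimes\tau(t)+s(t)p^*$ with $s(t)>0$.
The leaders move along this trajectory, while the followers obey $\dot p_i=v_i$ and $\dot v_i=u_i$.
Let $P_{ij}^*$ be the projections of the target, $K_i\triangleq\sum_{j\in\N_i}P^*_{ij}$, and $k_p,k_v>0$.
The two laws of \cite{ZZmaneuver} are
\begin{align}
u_i&=-\sum_{j\in\N_i}P^*_{ij}\left[k_p(p_i-p_j)+k_v(v_i-v_j)\right],\label{eq_law1}\\
K_iu_i&=-\sum_{j\in\N_i}P^*_{ij}\left[k_p(p_i-p_j)+k_v(v_i-v_j)-\dot v_j\right].\label{eq_law2}
\end{align}
The first is meant for maneuvers of constant velocity, and the second for arbitrary maneuvers.

\begin{problem}[Directed Bearing-Based Formations]
Given $\G$ and $d$, decide from the graph alone whether generic formations are bearing persistent or bearing equivalent.
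For a leader-follower graph, decide also whether \eqref{eq_law1} and \eqref{eq_law2} track the maneuvers of generic targets.
\end{problem}

\subsection{Attainable Bearing Patterns}

The matrix $\B$ depends on $p$ only through the lines spanned by the bearings.
This allows us to pass to limits in which agents collide.

\begin{definition}[Attainable Pattern]
A \emph{pattern} on $U\subseteq\V$ assigns a line through the origin of $\R^d$ to each unordered pair in $U$.
It is \emph{attainable} if it is a limit of the patterns $\{i,j\}\mapsto\mathrm{span}\{p_j-p_i\}$ of configurations of $U$.
\end{definition}

Formula \eqref{eq_B} defines $\B$ for every pattern on $\V$, with $P_{ij}$ the projection onto the orthogonal complement of the line of $\{i,j\}$.
This matrix is continuous in the pattern.
Hence any open property of $\B$ that holds at an attainable pattern also holds on a nonempty open set of configurations.
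Moreover, the minors of $\B(p)$ are rational in $p$.
A minor that is nonzero at an attainable pattern is therefore nonzero for generic $p$.

\begin{lemma}\label{lem_ops}
The following patterns are attainable.
\begin{enumerate}[(a)]
\item \emph{Join:} a pattern on a disjoint union $U_1\cup U_2$ that is attainable on each part and gives one common line to all pairs between the parts.
\item \emph{Apex:} for $d=2$, a pattern on $U\cup\{b\}$ that gives one common line to all pairs in $U$ and arbitrary lines to the pairs $\{b,j\}$, $j\in U$.
\end{enumerate}
\end{lemma}
\begin{proof}
The attainable patterns form a closed set.
In (a), we may thus assume that the patterns on the parts come from configurations $p'$ and $p''$.
Let $g$ span the common line. Place $U_1$ at $\epsilon p'$ and $U_2$ at $\one\otimes g+\epsilon p''$, and let $\epsilon\to0$.

In (b), we may assume that the lines of the pairs $\{b,j\}$ differ from each other and from the common line.
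Place $b$ at the origin, and fix a translate of the common line that misses the origin.
Place each $j$ where this translate meets the line of $\{b,j\}$.
\end{proof}

For $F\subseteq\E$, the scalar Laplacian $L_F\in\R^{n\times n}$ is defined by
\begin{align*}
(L_Fx)_i=\sum_{j:(i,j)\in F}w_{ij}(x_i-x_j).
\end{align*}
Its spectral projection at zero is denoted by $\Pi_F$.
The properties of these matrices are collected in Fact~\ref{fact_markov}.

\section{Generic Rank of the Directed\\ Bearing Laplacian}\label{sec_rank}

\subsection{The Rank Formula}

Each bearing imposes $d-1$ scalar constraints.
Accordingly, let $(d-1)F$ be the multiset with $d-1$ copies of each edge of $F$.
A submultiset $S\subseteq(d-1)\E$ is \emph{sparse} if
\begin{align}\label{eq_sparse}
|S[U]|\le d|U|-d-1\quad\text{whenever }|U|\ge2.
\end{align}
Let $r_d(F)$ be the largest size of a sparse submultiset of $(d-1)F$.
By Fact~\ref{fact_whiteley}, this is the generic rank of $R_F$.
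In a directed formation there is a second restriction, because an agent has only $d$ inputs with which to enforce its constraints.

\begin{definition}[Directed Count]
The number $\rho_d(\G)$ is the largest size of a sparse $S\subseteq(d-1)\E$ in which every vertex has out-degree at most $d$.
\end{definition}

The main step is to show that the fixed sums in \eqref{eq_B} cause no further loss of rank.
The next lemma provides a pattern at which the edges outside $S$ cannot cancel the contribution of $S$.
An \emph{in-forest} is an edge set with no directed cycle and with out-degrees at most one.

\begin{lemma}\label{lem_split}
Let $S\subseteq(d-1)\E$ be sparse, with out-degrees at most $d$.
Then there are a partition of $S$ into in-forests $T_1,\dots,T_d$, edge sets $F_k$ with $T_k\subseteq F_k\subseteq\E$, and an attainable pattern at which
\begin{align}\label{eq_decouple}
\B=\sum_{k=1}^dL_{F_k}\otimes e_ke_k^T.
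\end{align}
\end{lemma}
\begin{proof}
The partition exists by \eqref{eq_sparse} and Fact~\ref{fact_frank}.
We claim that every nonempty $U\subseteq\V$ has an attainable pattern in which all lines are coordinate axes and, for each $k$, no edge of $T_k[U]$ receives the $k$th axis.

The claim is trivial for $|U|=1$.
If $|U|\ge2$, then \eqref{eq_sparse} gives $\sum_k|T_k[U]|<d(|U|-1)$.
So some $T_k[U]$ has fewer than $|U|-1$ edges and does not connect $U$.
Split $U$ into two nonempty parts with no edge of this $T_k$ between them.
Apply induction to the parts, and join them along the $k$th axis by Lemma~\ref{lem_ops}(a).
This proves the claim.

Take $U=\V$, and let $F_k$ be the set of all edges of $\G$ whose line is not the $k$th axis.
Then $T_k\subseteq F_k$.
Each $P_{ij}$ is the sum of $e_ke_k^T$ over those $k$ for which $(i,j)\in F_k$, and \eqref{eq_decouple} follows.
\end{proof}

\begin{theorem}[Generic Rank]\label{thm_rank}
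For any directed graph, any $d\ge2$, and any fixed positive weights, $\rank\,\B(p)\le\rho_d(\G)$ for all $p$, with equality for generic $p$. Moreover,
\begin{align}\label{eq_minmax}
\rho_d(\G)=\min_{X\subseteq\V}\big\{r_d(\E_X)+d|\V\setminus X|\big\},
\end{align}
and $\rho_d(\G)$ can be computed in time polynomial in $n$ and $d$.
\end{theorem}
\begin{proof}
Denote the minimum in \eqref{eq_minmax} by $m$.
The rows of $\B$ that belong to $X$ are combinations of the rows of $R_{\E_X}$, and there are $d|\V\setminus X|$ other rows.
By Fact~\ref{fact_whiteley}, $\rank\,\B(p)\le m$ for every $p$.

We next show that $m\le\rho_d(\G)$.
The sparse multisets and the multisets with out-degrees at most $d$ are the independent sets of two matroids on $(d-1)\E$.
Let $r$ be the rank function of the first.
By Fact~\ref{fact_edmonds}, there is $A\subseteq(d-1)\E$ such that
\begin{align*}
\rho_d(\G)=r(A)+\sum_{i\in\V}\min\{d,\,o_i\},
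\end{align*}
where $o_i$ is the out-degree of $i$ in the complement of $A$.
For $X=\{i:o_i<d\}$ we have $r_d(\E_X)\le r(A)+\sum_{i\in X}o_i$.
Hence $r_d(\E_X)+d|\V\setminus X|\le\rho_d(\G)$, as required.

Finally, apply Lemma~\ref{lem_split} with $|S|=\rho_d(\G)$.
Starting in a closed class of $F_k$ and following the edges of $T_k$, we stay in that class and end at a vertex with no outgoing edge in $T_k$.
There are $n-|T_k|$ such vertices, so $F_k$ has at most $n-|T_k|$ closed classes.
Fact~\ref{fact_markov}(a) gives $\rank\,L_{F_k}\ge|T_k|$.
The matrix \eqref{eq_decouple} therefore has a nonzero minor of order $\sum_k|T_k|=\rho_d(\G)$.
Consequently, for generic $p$,
\begin{align*}
\rho_d(\G)\le\rank\,\B(p)\le m\le\rho_d(\G).
\end{align*}
The complexity statement follows from Facts~\ref{fact_whiteley} and~\ref{fact_edmonds}.
\end{proof}

\subsection{Bearing Persistence and Bearing Equivalence}

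\begin{corollary}[Generic Persistence]\label{cor_persist}
For generic $p$, the formation $\G(p)$ is
\begin{enumerate}[(a)]
\item bearing persistent if and only if $\rho_d(\G)=r_d(\E)$, which holds if and only if
\begin{align*}
r_d(\E)-r_d(\E\setminus\E_Y)\le d|Y|\quad\text{for all }Y\subseteq\V;
\end{align*}
\item bearing equivalent if and only if $\rho_d(\G)=dn-d-1$.
\end{enumerate}
If the condition in (b) fails, no configuration is bearing equivalent.
\end{corollary}
\begin{proof}
Compare the dimensions in \eqref{eq_chain} by Theorem~\ref{thm_rank} and Fact~\ref{fact_whiteley}, and put $X=\V\setminus Y$ in \eqref{eq_minmax}.
\end{proof}

In words, generic persistence fails exactly when some group of agents is solely responsible for more constraints than it has inputs.

\begin{remark}
In the plane, a formation is persistent if each agent has at most two outgoing edges and they are not collinear \cite{ZZdirected}.
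This condition is stated for all dimensions in \cite[Prop.~3]{Sun}, but it needs $d=2$.
Indeed, the graph with three vertices and edges $(3,1)$, $(3,2)$ has $\rho_d=d$ and $r_d(\E)=2d-2$.
\end{remark}

\subsection{Nonsingularity of the Follower Block}

For a leader-follower graph $\G$, let $\G^\circ=(\V,\E^\circ)$ be obtained by adding all edges between leaders, in both directions and with unit weights.

\begin{theorem}[Nonsingularity of $\B_{ff}$]\label{thm_ff}
For a leader-follower graph with $n_\ell\ge2$ and any fixed positive weights, the following are equivalent:
\begin{enumerate}[(a)]
\item $\B_{ff}(p)$ is nonsingular for some configuration $p$;
\item $\rho_d(\G^\circ)=dn-d-1$;
\item for generic $p$, all principal minors of $\B_{ff}(p)$ are nonzero;
\item for generic $p$ and every $X\subseteq\V_f$, the only solution of $R_{\E_X}x=0$ that vanishes outside $X$ is $x=0$.
\end{enumerate}
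If they hold, then every follower reaches a leader, and all eigenvalues of $\B_{ff}$ have positive real parts on a nonempty open set of configurations.
\end{theorem}
\begin{proof}
The bearing Laplacian of $\G^\circ$ is block triangular.
Its diagonal blocks are $\B_{ff}$ and the Laplacian $\B^\circ_{\ell\ell}$ of the complete undirected graph on the leaders.
A generic complete formation is infinitesimally bearing rigid, so $\B^\circ_{\ell\ell}$ has generic rank $dn_\ell-d-1$ \cite{ZZrigidity,ZZlocal}.
Note also that $\rho_d(\G^\circ)\le dn-d-1$ by \eqref{eq_sparse}.

(a)$\Rightarrow$(b):
The block $\B_{ff}$ is generically nonsingular, so the Laplacian of $\G^\circ$ has generic rank at least $dn-d-1$.
Now apply Theorem~\ref{thm_rank}.

(b)$\Rightarrow$(c):
Apply Lemma~\ref{lem_split} to $\G^\circ$ with $|S|=dn-d-1$.
The members of $S$ with tails in $\V_\ell$ lie in $S[\V_\ell]$, so there are at most $dn_\ell-d-1$ of them.
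Hence every follower has out-degree exactly $d$ in $S$, and has an outgoing edge in every $T_k$.
It follows that every follower reaches a leader in every $F_k$.
By \eqref{eq_decouple} and Fact~\ref{fact_markov}(d), every principal submatrix of $\B_{ff}$ at this pattern has its spectrum in the open right half-plane.
This proves (c) and the last assertion of the theorem.

(c)$\Rightarrow$(a) is immediate.

(c)$\Rightarrow$(d):
A solution $x$ as in (d), restricted to $X$, is a null vector of the principal submatrix of $\B_{ff}$ indexed by $X$.

(d)$\Rightarrow$(b):
Let $X\subseteq\V_f$ and $Y\subseteq\V_\ell$.
In $R_{\E^\circ_{X\cup Y}}$, the rows of $\E^\circ_Y$ vanish on the columns of $X$, while the rows of $\E_X$ have generic rank $d|X|$ on these columns.
Thus $r_d(\E^\circ_{X\cup Y})\ge r_d(\E^\circ_Y)+d|X|$, and
\begin{align*}
&r_d(\E^\circ_{X\cup Y})+d|\V\setminus(X\cup Y)|\\
&\qquad\ge dn_f+r_d(\E^\circ_Y)+d|\V_\ell\setminus Y|\ge dn-d-1.
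\end{align*}
The last step is Theorem~\ref{thm_rank} for the complete graph on the leaders.
Now (b) follows from \eqref{eq_minmax}.
\end{proof}

Condition (d) says that every group of followers can locate itself from its own outgoing bearings when all other agents are held fixed.
With mutual sensing it is enough to test $X=\V_f$, which is the uniqueness condition of \cite{ZZmaneuver}.

As an example, take leaders $1,2$ and followers $3,4,5$ with
\begin{align}\label{eq_example}
\N_3=\{4,5\},\quad\N_4=\{2,3\},\quad\N_5=\{1,2,4\}.
\end{align}
The followers are strongly connected, and generic bearings determine agents $5$, $4$, and $3$ in turn.
In the plane, however, $X=\{3,4\}$ has only three scalar constraints for four unknowns.
So $\B_{ff}$ is singular at every planar configuration.
For $d\ge3$, the bearings $g_{35}$, $g_{34}$, and $g_{42}$ are generically independent, and (d) holds for every $X$.

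\section{Spectrum of the Directed Bearing Laplacian}\label{sec_spectrum}

Theorem~\ref{thm_ff} provides an open set of stable targets.
We now determine when there are no unstable ones.
A directed cycle is called \emph{nonreciprocal} if at least one of its edges is one-way.

\subsection{Two Sources of Instability}

In this subsection, $\G$ is a leader-follower graph and $d=2$.
A line is specified by a unit normal $\nu$, so that its projection is $\nu\nu^T$.
We list the first coordinates of all agents before the second coordinates.
An edge set $F$ with common normal $\nu$ then contributes $\nu\nu^T\otimes L_F$ to $\B$.
In the partitions below, two opposite edges always belong to the same part.
We abbreviate $L_k=L_{F_k}$ and $\Pi_k=\Pi_{F_k}$, and write $\one_K$ for the indicator vector of $K$.

The first lemma tilts a link that carries a net stationary flow.

\begin{lemma}\label{lem_flow}
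Let $\E=F_1\cup F_2$ be a partition, and let $K\subseteq\V$ be such that $F_2=F_2[K]$ and $(K,F_2)$ is strongly connected.
Let $\pi$ be the stationary distribution of $(K,F_2)$, and define
\begin{align*}
\Phi_{ij}\triangleq\pi_iw_{ij}-\pi_jw_{ji},\qquad\phi\triangleq\Pi_1\one_K.
\end{align*}
Suppose that some $(i,j)\in F_2$ has $\Phi_{ij}\ne0$ and $\phi_i\ne\phi_j$.
Then there are unit vectors $\nu,\nu_1,\nu_2$ with the following property.
If $\{i,j\}$ has normal $\nu$ and all other edges of $F_k$ have normal $\nu_k$, then $\B$ has an eigenvalue with negative real part.
\end{lemma}
\begin{proof}
Choose $\nu_1,\nu_2$ with $\epsilon=\nu_1^T\nu_2$ small and nonzero.
Let $N=[\nu_1,\nu_2]$ and $\nu=N\xi(\theta)$, where
\begin{align*}
\xi(\theta)=(1+2\epsilon\theta+\theta^2)^{-1/2}\,[\theta,\,1]^T.
\end{align*}
The edges between $i$ and $j$ have the scalar Laplacian $yz^T$, where $y=w_{ij}e_i-w_{ji}e_j$ and $z=e_i-e_j$.
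Put $\Lambda=\diag(L_1,L_2)$ and $\Gamma=N^TN\otimes I_n=I+\epsilon J$, where $J$ exchanges the two blocks.
Conjugation by $N^T\otimes I_n$ shows that $\B$ is similar to
\begin{align*}
M(\theta)=\Gamma\left[\Lambda+(\xi\xi^T-e_2e_2^T)\otimes yz^T\right].
\end{align*}
We have $M(0)=\Gamma\Lambda$ and
\begin{align*}
M'(0)=\Gamma\left(\begin{bmatrix}0&1\\1&-2\epsilon\end{bmatrix}\otimes yz^T\right).
\end{align*}

Write $\Pi=\diag(\Pi_1,\Pi_2)=QH^T$, where the columns of $Q$ and $H$ are bases of $\Null(\Lambda)$ and $\Null(\Lambda^T)$ with $H^TQ=I$.
The right and left null spaces of $M(0)$ are spanned by the columns of $Q$ and the rows of $H^T\Gamma^{-1}$.
For small $\epsilon$, the matrix $H^T\Gamma^{-1}Q$ is invertible.
Hence zero is a semisimple eigenvalue of $M(0)$, with spectral projection $W\Gamma^{-1}$, where
\begin{align*}
W=Q(H^T\Gamma^{-1}Q)^{-1}H^T=\Pi+\epsilon\,\Pi J\Pi+O(\epsilon^2).
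\end{align*}
Let $\Sigma(\theta)$ be the sum of the eigenvalues of $M(\theta)$ that tend to zero with $\theta$.
By Fact~\ref{fact_stab}(a),
\begin{align*}
\Sigma'(0)&=\tr\big(W\Gamma^{-1}M'(0)\big)\\
&=\epsilon\,z^T(\Pi_1\Pi_2+\Pi_2\Pi_1-2\Pi_2)y+O(\epsilon^2).
\end{align*}
The rows of $\Pi_2$ indexed by $K$ all equal $\pi^T$, extended by zeros, and the vertices outside $K$ are isolated in $F_2$.
Thus $z^T\Pi_2=0$ and $\Pi_2y=\Phi_{ij}\one_K$, which gives
\begin{align*}
\Sigma'(0)=\epsilon\,\Phi_{ij}(\phi_i-\phi_j)+O(\epsilon^2).
\end{align*}
Fix $\epsilon$ so small that this is nonzero.
Since $\Sigma(0)=0$, we have $\Sigma(\theta)<0$ for small $\theta$ of the appropriate sign.
One of the eigenvalues in the sum then has negative real part.
\end{proof}

The set $K$ in Lemma~\ref{lem_flow} contains no leader.
By Fact~\ref{fact_markov}(b), every $i\in K$ therefore satisfies
\begin{align}\label{eq_phi}
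\begin{aligned}
\phi_i&=1&&\text{if $i$ has no outgoing edge in $F_1$},\\
\phi_i&<1&&\text{if $i$ reaches a leader in $F_1$}.
\end{aligned}
\end{align}

The second lemma tilts two consecutive one-way edges.

\begin{lemma}\label{lem_two}
Let $\alpha=(a,b)$ and $\beta=(b,c)$ be one-way edges, and let $\E\setminus\{\alpha,\beta\}=F_1\cup F_2$ be a partition such that
\begin{enumerate}[(i)]
\item in $F_1$, vertex $b$ has no outgoing edge and $a$ reaches a leader;
\item in $F_2$, vertex $b$ reaches $a$ but $c$ does not reach $a$.
\end{enumerate}
Give the edges of $F_k$ the normal $e_k$.
Then the normals of $\alpha$ and $\beta$ can be chosen so that $\B$ has a negative eigenvalue.
\end{lemma}
\begin{proof}
For $\gamma\in\{\alpha,\beta\}$, let the normal $\nu_\gamma$ be proportional to $[\sigma_\gamma,1]^T$. Put
\begin{align*}
y_\alpha&=w_{ab}e_a,&z_\alpha&=e_a-e_b,\\
y_\beta&=w_{bc}e_b,&z_\beta&=e_b-e_c.
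\end{align*}
Then $\B=\diag(L_1,L_2)+\sum_\gamma(\nu_\gamma\otimes y_\gamma)(\nu_\gamma\otimes z_\gamma)^T$.
For $\lambda>0$, let $G_k=(\lambda I+L_k)^{-1}$ and $t^k_{\gamma\eta}=z_\gamma^TG_ky_\eta$.
Since $\det(\lambda I+L_k)>0$, the matrix determinant lemma shows that $\det(\lambda I+\B)$ has the sign of $\det C$, where $C$ is the $2\times2$ matrix
\begin{align*}
C=\diag(1+\sigma_\alpha^2,\,1+\sigma_\beta^2)+\big[\sigma_\gamma\sigma_\eta t^1_{\gamma\eta}+t^2_{\gamma\eta}\big]_{\gamma,\eta}.
\end{align*}
We estimate its entries as $\lambda\to0$, using Fact~\ref{fact_markov}(b) and (c).

By (i), vertex $a$ is transient in $F_1$, and $[\Pi_1]_{ab}<1=[\Pi_1]_{bb}$. Hence
\begin{align*}
t^1_{\alpha\alpha}&=O(1),&t^1_{\alpha\beta}&=-h/\lambda+O(1),\\
t^1_{\beta\alpha}&=O(1),&t^1_{\beta\beta}&=O(1/\lambda),
\end{align*}
where $h=w_{bc}(1-[\Pi_1]_{ab})>0$.

Let $\kappa=[G_2]_{ba}$.
By (ii), $\kappa$ is bounded away from zero and $[G_2]_{ca}=0$. So $t^2_{\beta\alpha}=w_{ab}\kappa$.
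We claim that all four numbers $t^2_{\gamma\eta}$ are $O(\kappa)$.
If $a$ is recurrent in $F_2$, then $\lambda\kappa\to[\Pi_2]_{ba}>0$, while every entry of $G_2$ is $O(1/\lambda)$.
If $a$ is transient in $F_2$, then so is $b$, because $b$ reaches $a$.
In that case the columns $a$ and $b$ of $G_2$ are bounded.
The claim holds in both cases.

Now choose $\sigma_\alpha=\sqrt\kappa$ and $\sigma_\beta=-\sqrt{\lambda\kappa}$. Then
\begin{align*}
\frac{C}{\kappa}=\begin{bmatrix}O(1)&h\lambda^{-1/2}+O(1)\\ w_{ab}+O(\lambda^{1/2})&O(1)\end{bmatrix},
\end{align*}
and $\det C<0$ for small $\lambda$.
Fix such a $\lambda$ and the corresponding normals.
The monic polynomial $\mu\mapsto\det(\mu I+\B)$ is negative at $\lambda>0$, so it has a positive root.
\end{proof}

\subsection{A Necessary and Sufficient Graph Condition}

We next show that one of the two lemmas applies, at an attainable pattern, whenever there is a nonreciprocal cycle.

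\begin{theorem}[Spectrum at All Configurations]\label{thm_spectrum}
Let $d\ge2$, and let $\G$ be a leader-follower graph in which every follower reaches a leader.
\begin{enumerate}[(a)]
\item If $\G$ has no nonreciprocal cycle and opposite edges have equal weights, then the eigenvalues of $\B_{ff}(p)$ are real and nonnegative for every $p$.
\item If $\G$ has a nonreciprocal cycle, then for any fixed positive weights there is a nonempty open set of configurations at which $\B_{ff}$ has an eigenvalue with negative real part.
\end{enumerate}
In particular, with unit weights, the spectrum lies in the closed right half-plane for every $p$ if and only if no one-way edge lies on a directed cycle.
\end{theorem}
\begin{proof}
(a) Ordering the followers by strong components makes $\B_{ff}$ block triangular.
No edge inside a component is one-way.
Each diagonal block is thus the sum of an undirected bearing Laplacian and a positive semi-definite block-diagonal matrix.
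It is therefore symmetric and positive semi-definite.

(b) The leader rows of $\B$ vanish, so $\B$ and $\B_{ff}$ have the same nonzero eigenvalues.
If a planar configuration is embedded in $\R^d$, its planar Laplacian is a direct summand of $\B$.
Hence it suffices to find an attainable planar pattern at which $\B$ has an eigenvalue with negative real part.

Choose an inclusion-minimal set $Z\subseteq\V_f$ such that
\begin{itemize}
\item $\E[Z]$ contains a nonreciprocal cycle, and
\item every vertex of $D\triangleq\V\setminus Z$ reaches a leader in $\E[D]$.
\end{itemize}
This is possible because $\V_f$ has both properties.
Call a vertex of $Z$ a \emph{gate} if it has an edge into $D$.
Every vertex of $Z$ reaches a gate in $\E[Z]$, since it reaches a leader in $\E$.
Moving a gate from $Z$ to $D$ preserves the second property, so by minimality it destroys the first. Thus
\begin{align}\label{eq_gates}
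\text{each nonreciprocal cycle in $\E[Z]$ contains all gates.}
\end{align}
Fix a nonreciprocal cycle $\mathcal{C}$ in $\E[Z]$ and a one-way edge $(a,b)$ on it.

\emph{Case 1: $a$ is not a gate.}
Let $K$ be the set of vertices that $a$ reaches in $\E[Z]$.
Each of them reaches a gate in $\E[Z]$, and hence reaches $a$ by \eqref{eq_gates}.
So $(K,\E[K])$ is strongly connected.
Put $F_2=\E[K]$ and $F_1=\E\setminus F_2$.

By stationarity, the antisymmetric numbers $\Phi_{ij}$ satisfy $\sum_{j\in K}\Phi_{ij}=0$ for all $i\in K$.
Their positive parts thus form a circulation on $F_2$, which is a sum of flows along directed cycles.
Since $\Phi_{ab}=\pi_aw_{ab}>0$, the edge $(a,b)$ lies on a directed cycle $\mathcal{C}'\subseteq F_2$ on which $\Phi$ is positive.
By \eqref{eq_gates}, $\mathcal{C}'$ contains a gate $q$.
The gate reaches a leader in $F_1$, whereas $a$ has no outgoing edge in $F_1$.
So $\phi_q<1=\phi_a$ by \eqref{eq_phi}.
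Some edge $(i,j)$ of $\mathcal{C}'$ therefore has $\phi_i\ne\phi_j$, and Lemma~\ref{lem_flow} applies.

To attain the required pattern, join $i$ and $j$ with normal $\nu$.
Then join the other vertices of $K$ one at a time with normal $\nu_2$, and finally the vertices outside $K$ with normal $\nu_1$.

In the two remaining cases, $a$ is a gate.
Put $U=D\cup\{a\}$ and $\E'=\E\setminus\E[U]$.
Then $a$ reaches a leader in $\E[U]$.
The set $\E'$ contains $\mathcal{C}$ and all edges at $b$.
Let $K$ be the strong component of $(\V,\E')$ that contains $\mathcal{C}$.

\emph{Case 2: $a$ is a gate and $\N_b\subseteq K$.}
Put $F_2=\E'[K]$ and $F_1=\E\setminus F_2\supseteq\E[U]$.
Then $\phi_a<1=\phi_b$ by \eqref{eq_phi}, and $\Phi_{ab}=\pi_aw_{ab}>0$.
So Lemma~\ref{lem_flow} applies to the edge $(a,b)$.

To attain the pattern, use Lemma~\ref{lem_ops}(b) on $U\cap K$, with common normal $\nu_1$ and apex $b$.
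Give $\{a,b\}$ the normal $\nu$ and the other pairs at $b$ the normal $\nu_2$.
Then join the remaining vertices of $K$ one at a time with normal $\nu_2$, and finally the vertices outside $K$ with normal $\nu_1$.

\emph{Case 3: $a$ is a gate and some $c\in\N_b$ lies outside $K$.}
Since $b$ reaches $c$ in $\E'$, vertex $c$ reaches no vertex of $K$ in $\E'$.
In particular, $(b,c)$ is one-way. Put
\begin{align*}
F_1=\E[U\cup\{c\}],\quad F_2=\E\setminus\big(F_1\cup\{(a,b),(b,c)\}\big).
\end{align*}
Condition (i) of Lemma~\ref{lem_two} holds because $b\notin U\cup\{c\}$ and $F_1\supseteq\E[U]$.
The cycle $\mathcal{C}$ meets $U\cup\{c\}$ only in $a$, so its path from $b$ to $a$ lies in $F_2$.
Since $F_2\subseteq\E'$, vertex $c$ does not reach $a$ in $F_2$.
Thus (ii) holds as well, and Lemma~\ref{lem_two} applies.

To attain the pattern, use Lemma~\ref{lem_ops}(b) on $U\cup\{c\}$, with common normal $e_1$ and apex $b$.
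Give $\{a,b\}$ and $\{b,c\}$ the normals from Lemma~\ref{lem_two}, and the other pairs at $b$ the normal $e_2$.
Then join the remaining vertices one at a time with normal $e_2$.
\end{proof}

Dense sensing does not prevent the instability.
For example, let three or more followers sense all leaders and each other, and delete a single edge between two followers.
The opposite edge now lies on a nonreciprocal triangle, so an open set of targets is unstable.

\begin{remark}\label{rem_ring}
The assumption of paths to leaders cannot be dropped.
For a directed ring with unit weights and no leader, $\B=P(I-\Theta)$, where $P$ is an orthogonal projection and $\Theta$ is a permutation matrix.
A unit eigenvector $x$ with eigenvalue $\mu\ne0$ lies in the range of $P$.
Hence $\mu=1-\bar x^T\Theta x$ has nonnegative real part.
In a graph without leaders, Theorem~\ref{thm_spectrum} still applies to the diagonal block of each strong component that has an outgoing edge, with the outside vertices regarded as leaders.
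\end{remark}

\section{Formation Maneuvering over Directed Graphs}\label{sec_maneuver}

We return to the laws \eqref{eq_law1} and \eqref{eq_law2}, so the weights are now equal to one.
Let $\delta=p_f(t)-p^*_f(t)$ be the position error of the followers.
By \eqref{eq_chain}, the matrix $\B(p^*)$ annihilates $p^*(t)$.
Law \eqref{eq_law1}, for a maneuver of constant velocity, and law \eqref{eq_law2}, for any maneuver, therefore give
\begin{align}
\ddot\delta+\B_{ff}(k_v\dot\delta+k_p\delta)&=0,\label{eq_err1}\\
\B_{ff}(\ddot\delta+k_v\dot\delta+k_p\delta)&=0,\label{eq_err2}
\end{align}
respectively.
As in \cite{ZZmaneuver}, the equations \eqref{eq_law2} are understood to hold simultaneously and without delay.
We say that a law \emph{tracks} $p^*$ if $\delta$ and $\dot\delta$ converge exponentially to zero along all solutions of its error equation.

\begin{theorem}[Directed Formation Maneuvering]\label{thm_maneuver}
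Let $\G$ be a leader-follower graph with $n_\ell\ge2$, and let $d\ge2$.
If $\rho_d(\G^\circ)<dn-d-1$, then neither law tracks any target, whatever the gains.
If $\rho_d(\G^\circ)=dn-d-1$, then the following hold.
\begin{enumerate}[(a)]
\item Law \eqref{eq_law2} tracks generic targets for all $k_p,k_v>0$.
\item If $\G$ has no nonreciprocal cycle, then law \eqref{eq_law1} tracks generic targets for all $k_p,k_v>0$.
\item If $\G$ has a nonreciprocal cycle, then there is a nonempty open set of targets at which law \eqref{eq_law1} is exponentially unstable for all $k_p,k_v>0$.
There is also a nonempty open set of targets that it tracks when $k_v^2/k_p$ is large enough.
\item For a generic target, there are real diagonal matrices $\Delta_i$ such that law \eqref{eq_law1}, with its right-hand side multiplied by $\Delta_i$, tracks the target for all $k_p,k_v>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
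If $\rho_d(\G^\circ)<dn-d-1$, then $\B_{ff}$ is singular at every target by Theorem~\ref{thm_ff}.
Each of its null vectors is a constant solution of \eqref{eq_err1} and \eqref{eq_err2}.

Otherwise, $\B_{ff}$ is generically nonsingular and every follower reaches a leader.
For generic targets, \eqref{eq_err2} reduces to $\ddot\delta+k_v\dot\delta+k_p\delta=0$, which proves (a).

The modes of \eqref{eq_err1} are the roots of $\lambda^2+k_v\mu\lambda+k_p\mu$, where $\mu$ ranges over the eigenvalues of $\B_{ff}$.
In case (b), all $\mu$ are real and positive at a generic target by Theorem~\ref{thm_spectrum}(a), so the modes are stable.

In case (c), Theorem~\ref{thm_spectrum}(b) gives an open set on which some $\mu$ has negative real part.
The two corresponding modes have sum $-k_v\mu$, so one of them has positive real part.
The second open set comes from Theorem~\ref{thm_ff} and Fact~\ref{fact_stab}(b).

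Finally, Theorem~\ref{thm_ff}(c) and Fact~\ref{fact_stab}(c) give a diagonal matrix $\Delta=\diag(\Delta_i)$ such that $\Delta\B_{ff}$ has real positive eigenvalues.
The modified law replaces $\B_{ff}$ by $\Delta\B_{ff}$ in \eqref{eq_err1}, which proves (d).
\end{proof}

The diagonal correction in (d) follows the approach taken for complex Laplacians in \cite{Lin}.
Its entries may be negative, and they are computed from the whole target.

The graph \eqref{eq_example} illustrates the theorem.
In the plane, both laws fail at every target.
In three dimensions, law \eqref{eq_law2} tracks generic targets.
The cycle $3\to5\to4\to3$ is nonreciprocal, so law \eqref{eq_law1} has both stable and unstable targets there.
Acceleration feedback was introduced in \cite{ZZmaneuver} to follow accelerating leaders.
On graphs that satisfy the count, it also removes the instability caused by nonreciprocal cycles.

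\section{Conclusions}

We determined the generic rank of the bearing Laplacian for every directed graph and every dimension $d\ge2$.
This gives polynomial-time tests for generic bearing persistence, bearing equivalence, and nonsingularity of the follower block.
For unit weights, and when all followers have paths to leaders, we also showed that unstable targets exist exactly when a one-way edge lies on a directed cycle.

Two questions remain open here.
The first is the spectral classification of strong components that have no outgoing edge, where Remark~\ref{rem_ring} shows that the answer is different.
The second concerns weights that vary with the edge lengths, as in the linearizations of bearing-only laws.
Our limits require fixed weights and do not cover that case.

\appendix[Preliminaries on Markov Chains, Matroids, and Matrices]

A \emph{closed class} of $F\subseteq\E$ is a strong component of $(\V,F)$ that no edge of $F$ leaves.
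Vertices in closed classes are \emph{recurrent}, and the others are \emph{transient}.
The matrix $-L_F$ generates a finite continuous-time Markov chain, so the following properties are standard.

\begin{fact}[\cite{Norris}]\label{fact_markov}
For any $F\subseteq\E$:
\begin{enumerate}[(a)]
\item Zero is a semisimple eigenvalue of $L_F$, and its multiplicity is the number of closed classes. All other eigenvalues have positive real parts.
\item The matrix $\Pi_F=\lim_{t\to\infty}\exp(-tL_F)$ is stochastic. The entry $[\Pi_F]_{ij}$ is positive if and only if $i$ reaches $j$ and $j$ is recurrent. The rows indexed by a closed class equal its stationary distribution.
\item For $\lambda>0$, the entry $[(\lambda I+L_F)^{-1}]_{ij}$ is nonnegative and nonincreasing in $\lambda$. It is positive if and only if $i$ reaches $j$. As $\lambda\to0$, $(\lambda I+L_F)^{-1}=\Pi_F/\lambda+O(1)$.
\item If every vertex of $X$ reaches a vertex outside $X$, then the principal submatrix of $L_F$ indexed by $X$ has its spectrum in the open right half-plane.
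\end{enumerate}
\end{fact}

\begin{fact}[\cite{Whiteley,LeeStreinu}]\label{fact_whiteley}
The sparse submultisets of $(d-1)\E$ are the independent sets of a matroid, and sparsity can be tested in polynomial time.
For every $F\subseteq\E$ and every configuration, $\rank\,R_F\le r_d(F)$, with equality for generic configurations.
\end{fact}

\begin{fact}[Frank \cite{Frank}, with edges reversed]\label{fact_frank}
A multiset $S$ of directed edges can be partitioned into $d$ in-forests if and only if all its out-degrees are at most $d$ and $|S[U]|\le d(|U|-1)$ for every nonempty $U$.
\end{fact}

\begin{fact}[Edmonds; see {\cite[Ch.~41]{Schrijver}}]\label{fact_edmonds}
For two matroids on a finite set $\Omega$ with rank functions $r$ and $r'$, the largest size of a common independent set is $\min_{A\subseteq\Omega}\{r(A)+r'(\Omega\setminus A)\}$.
Such a set can be found in polynomial time, given polynomial-time independence tests.
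\end{fact}

\begin{fact}\label{fact_stab}
The following results on eigenvalues hold.
\begin{enumerate}[(a)]
\item Let $M(\theta)$ be an analytic matrix family, and let $\Pi$ be the spectral projection of $M(0)$ at zero. The sum of the eigenvalues that tend to zero with $\theta$ is analytic near $0$, with derivative $\tr(\Pi M'(0))$ there \cite[Ch.~II]{Kato}.
\item If $\mathrm{Re}\,\mu>0$, $k_p,k_v>0$, and $k_v^2/k_p>(\mathrm{Im}\,\mu)^2/(|\mu|^2\mathrm{Re}\,\mu)$, then both roots of $\lambda^2+k_v\mu\lambda+k_p\mu$ have negative real parts \cite{Yu}.
\item If all leading principal minors of a real matrix $M$ are nonzero, then $\Delta M$ has real positive eigenvalues for some real diagonal $\Delta$ (Fisher and Fuller; see \cite{Ballantine}).
\end{enumerate}
\end{fact}

\begin{thebibliography}{22}

\bibitem{ZZmaneuver}
S.~Zhao and D.~Zelazo, ``Translational and scaling formation maneuver control via a bearing-based approach,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~4, no.~3, pp.~429--438, 2017. arXiv:1506.05636.

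\bibitem{ZZrigidity}
S.~Zhao and D.~Zelazo, ``Bearing rigidity and almost global bearing-only formation stabilization,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~5, pp.~1255--1268, 2016.

\bibitem{ZZlocal}
S.~Zhao and D.~Zelazo, ``Localizability and distributed protocols for bearing-based network localization in arbitrary dimensions,'' \emph{Automatica}, vol.~69, pp.~334--341, 2016.

\bibitem{ZZdirected}
S.~Zhao and D.~Zelazo, ``Bearing-based formation stabilization with directed interaction topologies,'' in \emph{Proc. 54th IEEE Conf. Decision and Control}, pp.~6115--6120, 2015. arXiv:1508.06961.

\bibitem{Hendrickx}
J.~M. Hendrickx, B.~D.~O. Anderson, J.-C. Delvenne, and V.~D. Blondel, ``Directed graphs for the analysis of rigidity and persistence in autonomous agent systems,'' \emph{Int. J. Robust Nonlinear Control}, vol.~17, pp.~960--981, 2007.

\bibitem{Sun}
Z.~Sun, S.~Zhao, and D.~Zelazo, ``Characterizing bearing equivalence in directed graphs,'' 2023. arXiv:2303.05576.

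\bibitem{Trinh}
M.~H. Trinh, S.~Zhao, Z.~Sun, D.~Zelazo, B.~D.~O. Anderson, and H.-S. Ahn, ``Bearing-based formation control of a group of agents with leader-first follower structure,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~2, pp.~598--613, 2019.

\bibitem{Shi}
J.~Shi and D.~Zelazo, ``Extending the leader-first follower structure for bearing-only formation control on directed graphs,'' 2025. arXiv:2501.12355.

\bibitem{Karimian}
A.~Karimian and R.~Tron, ``Bearing-only consensus and formation control under directed topologies,'' 2019. arXiv:1910.00183.

\bibitem{Theran}
L.~Theran, D.~Zelazo, S.~Dewar, and B.~Schulze, ``Formation control from the generic combinatorial viewpoint: edge dynamics and directed sensing,'' 2026. arXiv:2609.13423.

\bibitem{Tay}
T.-S. Tay, ``A new proof of Laman's theorem,'' \emph{Graphs Combin.}, vol.~9, pp.~365--370, 1993.

\bibitem{LNPR}
A.~Lew, E.~Nevo, Y.~Peled, and O.~E. Raz, ``Rigidity expander graphs,'' arXiv preprint, 2023.

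\bibitem{KLM}
M.~Krivelevich, A.~Lew, and P.~Michaeli, ``Rigid partitions: from high connectivity to random graphs,'' arXiv preprint, 2023.

\bibitem{Whiteley}
W.~Whiteley, ``Some matroids from discrete applied geometry,'' in \emph{Matroid Theory}, Contemp. Math., vol.~197, pp.~171--311, 1996.

\bibitem{Frank}
A.~Frank, ``Covering branchings,'' \emph{Acta Sci. Math. (Szeged)}, vol.~41, pp.~77--81, 1979.

\bibitem{Lin}
Z.~Lin, L.~Wang, Z.~Han, and M.~Fu, ``Distributed formation control of multi-agent systems using complex Laplacian,'' \emph{IEEE Trans. Autom. Control}, vol.~59, no.~7, pp.~1765--1777, 2014.

\bibitem{Norris}
J.~R. Norris, \emph{Markov Chains}. Cambridge University Press, 1997.

\bibitem{LeeStreinu}
A.~Lee and I.~Streinu, ``Pebble game algorithms and sparse graphs,'' \emph{Discrete Math.}, vol.~308, pp.~1425--1437, 2008.

\bibitem{Schrijver}
A.~Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

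\bibitem{Kato}
T.~Kato, \emph{Perturbation Theory for Linear Operators}, 2nd~ed. Springer, 1976.

\bibitem{Yu}
W.~Yu, G.~Chen, and M.~Cao, ``Some necessary and sufficient conditions for second-order consensus in multi-agent dynamical systems,'' \emph{Automatica}, vol.~46, pp.~1089--1095, 2010.

\bibitem{Ballantine}
C.~S. Ballantine, ``Stabilization by a diagonal matrix,'' \emph{Proc. Amer. Math. Soc.}, vol.~25, pp.~728--734, 1970.

\end{thebibliography}

\end{document}
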